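# A Pebble Proof of the Complexity of Goal-Directed Exploration with Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koenig and Simmons proved that admissible Q- and Q̂-learning with action-penalty representation reach a goal state after $O(ed)$ action executions, where $e$ is the number of state-action pairs and $d$ is the largest goal distance. Their analysis combines two invariants about the sum of all Q-values. We replace it with a direct count. We cover the states and actions with pebbles and let the agent move among them like the gap in a sliding puzzle. Every action execution increments one pebble, at most $2e$ pebbles take part, and no pebble can be incremented more than $d+1$ times. The argument has no case distinctions and covers non-deterministic state spaces and all admissible initial values. It also implies the explicit bound of Koenig and Simmons and improves it by a factor of up to two.

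**Keywords:** action-penalty representation, admissible values, complexity, counting argument, goal-directed exploration, Q-hat-learning, Q-learning

## 1. Introduction

In a **goal-directed exploration problem**, an agent moves through an unfamiliar state space until it first enters a goal state. Whitehead (1991) showed that reinforcement learning can need exponentially many action executions for this task. Koenig and Simmons (1993, 1996) showed that $O(ed)$ action executions suffice if every action is penalized and the initial Q-values are optimistic. This is Theorem 2 of their 1996 article, whose proofs appear in (Koenig and Simmons, 1995).

All earlier proofs that we know charge the moves of the agent to changes in the sum of its values. This method is standard in real-time search and dynamic programming; see Ishida and Korf (1991), Koenig (2001), Bulitko and Lee (2006), and Efroni et al. (2019). It is shortest when every action changes the state, because the changes then telescope. The theorem makes no such assumption, and the simplest proof of the full statement known to us is the original one. It keeps a counter for the action executions that leave the state unchanged, relates time, counter, and sums of Q-values in one invariant, and bounds the counter with a second invariant.

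We give a proof that needs neither the sums nor the counter. It moves numbered pebbles through the state space and observes that no pebble ever shows more than the value of the place where it lies. The theorem follows by counting pebbles.

Our pebbles resemble the pedestrians in Friedgut's proof of the Graham–Kleitman theorem on increasing walks, who also trade places along edges; see the account by Lavrov and Loh (2014). To our knowledge, this device has not been applied to Q-learning before. The supporting material is due to Koenig and Simmons (1996), who build on Korf (1990): the properties of consistent and admissible values (Section 3), and the changes of variable and the lower-bound example (Section 4.3). We prove everything that we use.

## 2. Notation and Assumptions

Let $S$ be a finite set of states, $G \subseteq S$ a non-empty set of goal states, and $s_{start} \notin G$ the start state. Each state $s$ has a finite set $A(s)$ of actions. When the agent executes $a \in A(s)$, **nature** picks its next state from a non-empty set $succ(s,a) \subseteq S$, which may contain $s$. Nature may follow any strategy. The state space is **deterministic** if each $succ(s,a)$ has a single element, which we then also denote by $succ(s,a)$. We refer to state-action pairs as **actions** and write

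$$e := \sum_{s \in S} |A(s)|, \qquad m := |S \setminus G|.$$

The **distance** from $s$ to $s'$ is the least number of action executions within which an agent that knows the state space can force a visit to $s'$. The **goal distance** $gd(s)$ is the least distance from $s$ to a goal state, and the **diameter** is $d := \max_{s \in S} gd(s)$. Like Koenig and Simmons, we assume that the state space is **safely explorable**, that is, $d < \infty$.

The first action of an optimal strategy shows that¹

$$\text{every } s \notin G \text{ has an action } a \text{ with } \ 1 + \max_{s' \in succ(s,a)} gd(s') \le gd(s). \tag{1}$$

In particular, every non-goal state has an action, and thus $m \le e$.

## 3. The Q-Learning Framework

We first consider undiscounted learning with the **action-penalty representation**, in which every immediate reward is $-1$. To avoid minus signs, we work with $q(s,a) := -Q(s,a)$.

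A **place** is either a state or an action of a non-goal state. Every place has a **value**. The value of an action is $q(s,a)$, and the value of a state is

$$q(s) := \begin{cases} 0 & \text{for } s \in G \\ \min_{a \in A(s)} q(s,a) & \text{for } s \notin G. \end{cases} \tag{2}$$

Thus, $q(s) = -U(s)$ in the notation of Koenig and Simmons. Figure 1 shows **Q̂-learning** (Heger, 1994) in these terms. **Q-learning** (Watkins, 1989) with learning rate one differs only in line 4, where it sets $q(s,a) := 1 + q(s')$.

> 1. Let $s$ be the state of the agent. Stop if $s \in G$.
> 2. Choose any $a \in A(s)$ with $q(s,a) = q(s)$.
> 3. Execute $a$. Nature moves the agent to some $s' \in succ(s,a)$.
> 4. Set $q(s,a) := \max(q(s,a),\, 1 + q(s'))$ and return to line 1.

*Figure 1.* Q̂-learning with negated Q-values

Let $q^*(s,a) := 1 + \max_{s' \in succ(s,a)} gd(s')$, and extend $q^*$ to states as in (2). By (1), $q^*(s) \le gd(s)$ for all states $s$.

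**Definition.** The values are **admissible** iff $0 \le q(s,a) \le q^*(s,a)$ for all actions of non-goal states. In a deterministic state space, they are **consistent** iff $0 \le q(s,a) \le 1 + q(succ(s,a))$ for all such actions.

**Definition.** **Admissible Q- or Q̂-learning** is either Q̂-learning with admissible initial values, or Q-learning with consistent initial values in a deterministic state space.

The second alternative is a special case of the first. For consistent values, (1) and induction on $gd(s)$ give $q(s) \le gd(s)$, so these values are admissible. Furthermore, the two versions of line 4 agree on consistent values. They also preserve consistency, since the updated value equals its old upper bound and no upper bound decreases. We therefore only need to analyze Figure 1 with admissible initial values.

**LEMMA 1** *During admissible Q- or Q̂-learning, no value decreases, and $q(x) \le q^*(x)$ always holds for every place $x$. In particular, the value of a state never exceeds $d$.*

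*Proof.* Line 4 lowers no value. If $q \le q^*$ holds for the actions, as it does initially, then it holds for the states by (2). Hence $1 + q(s') \le 1 + gd(s') \le q^*(s,a)$, and line 4 preserves the inequality. ∎

## 4. Tractable Representations

We first prove the $O(ed)$ bound. We then show how the bound depends on the initial values, transfer it to other representations, and show that it is tight.

### 4.1. Complexity Analysis

Put a **pebble** on every place except $s_{start}$, and write on each pebble the initial value of its place. The one empty place marks the position of the agent. When the agent goes from $s$ via $(s,a)$ to $s'$, we let the empty place follow it:

- **First slide:** move the pebble on $(s,a)$ to $s$.
- **Second slide:** move the pebble on $s'$ to $(s,a)$ and **increment** it, that is, add one to its number.

After the first slide, every state holds a pebble. The second slide is therefore always possible, even if $s' = s$. The pebbles have no influence on the agent.

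| | $s$ | $(s,a)$ | $s'$ |
|---|:-:|:-:|:-:|
| before | empty | $i$ | $j$ |
| after the first slide | $i$ | empty | $j$ |
| after the second slide | $i$ | $j+1$ | empty |

*Figure 2.* The pebbles during one action execution (drawn for $s' \ne s$)

The first slide mirrors the greedy choice in line 2, and the second slide mirrors the update in line 4. This yields the following invariant.

**LEMMA 2** *Initially and after every update, no pebble shows a number larger than the value of its place.*

*Proof.* The statement holds initially. The first slide preserves it because $q(s,a) = q(s)$. The pebble moved by the second slide therefore shows at most $1 + q(s')$ after its increment, and line 4 makes the value of its new place at least this large. The other pebbles stay where they are, and no value decreases. ∎

**THEOREM 1** *Undiscounted admissible Q- or Q̂-learning with action-penalty representation reaches a goal state after at most*

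$$(e+m)(d+1) \;\le\; 2e(d+1) \;=\; O(ed)$$

*action executions, for every tie-breaking rule and every strategy of nature.*

*Proof.* Every action execution increments one pebble. A pebble is incremented only when it leaves a state, where it shows at most $d$ by Lemmas 1 and 2. Since its initial number is non-negative, it is incremented at most $d+1$ times. At most $e+m$ pebbles ever move: those that start on actions, the $m-1$ that start on non-goal states, and one that starts on a goal state, since entering a goal state ends the run. ∎

Theorem 1 contains both Theorem 2 of Koenig and Simmons (1996) and its non-deterministic version from their Section 6.2. It does not presuppose that the agent terminates.

The counter in the original analysis is needed because line 4 can change the value of the very state that the agent enters, which disturbs the telescoping sum. In Lemma 2 such a change is harmless, since raising a value can only help the invariant.

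### 4.2. Dependence on Prior Knowledge

Better initial values leave the pebbles less room to grow. A superscript $0$ denotes initial values.

**THEOREM 2** *The number $T$ of action executions in Theorem 1 satisfies*

$$T \;\le\; q^0(s_{start}) + \sum_{\text{places } x} \big[q^*(x) - q^0(x)\big].$$

*Proof.* At termination, the numbers on the pebbles add up to $\sum_x q^0(x) - q^0(s_{start}) + T$. By Lemmas 1 and 2, they add up to at most $\sum_x q^*(x)$. ∎

Goal states contribute nothing to this bound. For a non-goal state $s$, choose $a$ with $q^0(s,a) = q^0(s)$. Then $q^*(s) - q^0(s) \le q^*(s,a) - q^0(s,a)$. Since all terms are non-negative, the states contribute no more than the actions do.² Returning to Q-values, we obtain Lemma 2 of Koenig and Simmons (1996), together with its non-deterministic version:

**COROLLARY 1** *The number $T$ of action executions in Theorem 1 satisfies*

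$$T \;\le\; 2 \sum_{s \in S \setminus G} \sum_{a \in A(s)} \Big[Q^0(s,a) + \max_{s' \in succ(s,a)} gd(s') + 1\Big] - U^0(s_{start}).$$

### 4.3. Generalization and Tightness

With discount factor $\gamma \in (0,1)$, the agent still executes an action with the largest Q-value. If it receives reward $r$ and enters $s'$, then Q-learning sets $Q(s,a) := r + \gamma U(s')$, and Q̂-learning takes the minimum of this number and the old Q-value. Here, $U(s') := \max_{a' \in A(s')} Q(s',a')$ for non-goal states, and $U(s') := 0$ for goal states. In the **goal-reward representation**, $r = 1$ if $s' \in G$, and $r = 0$ otherwise.

Write $Q(s,a) = \varphi(q(s,a))$, where

$$\varphi(z) := \begin{cases} -(1-\gamma^z)/(1-\gamma) & \text{for the action-penalty representation} \\ \gamma^{z-1} & \text{for the goal-reward representation.} \end{cases}$$

Both functions are strictly decreasing and therefore exchange maxima and minima. In both cases,

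$$r + \gamma U(s') = \varphi(1 + q(s')).$$

For $s' \notin G$, this follows by substituting $U(s') = \varphi(q(s'))$. For $s' \in G$, it says that $r = \varphi(1)$. Thus, in terms of $q$, the discounted algorithms are exactly those of Section 3, and Theorems 1 and 2 apply to them under the same conditions on $q^0$.

In particular, zero-initialized Q-values with action-penalty representation correspond to $q^0(s,a) = 0$, and one-initialized Q-values with goal-reward representation correspond to $q^0(s,a) = 1$. Both initializations are admissible, and both are consistent in deterministic state spaces.

For the lower bound, let $e \ge d \ge 1$. Take a directed path of states $1, \dots, d+1$ with start state $1$ and goal state $d+1$, and add $e-d$ actions that lead from state $d$ back to state $1$. This state space has $e$ actions and diameter $d$. If all actions have the same initial value, then every untried backward action ties with the action that enters the goal state. With unfavorable tie breaking, the agent tries all backward actions first and needs at least $(e-d+1)d$ action executions. This exceeds $ed/2$ for $e \ge 2d$. We have thus also recovered Corollaries 1–4 of Koenig and Simmons (1996):

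**COROLLARY 2** *Q-learning in deterministic state spaces and Q̂-learning in deterministic or non-deterministic state spaces have a tight complexity of $O(ed)$ action executions for each of the following representations:*

- *undiscounted action-penalty representation with initial Q-values zero or minus one;*
- *discounted action-penalty representation with initial Q-values zero;*
- *discounted goal-reward representation with initial Q-values one.*

In this example $m = d$, so Theorem 1 gives $(e+d)(d+1)$. The ratio of this bound to the lower bound tends to one as $d$ and $e/d$ both tend to infinity. For zero initial values, Corollary 1 gives $(2e-d)(d+1)$, which is asymptotically twice as large.

## 5. Extensions

The argument adapts to two variations of the problem:

- *Reward Structure:* Suppose that each action has its own cost, which is at least $c > 0$. Measure distances by cost, and replace the constant one with the cost of the action in (1), $q^*$, line 4, and the second slide. The proofs of both lemmas carry over. Each pebble is now incremented at most $d/c + 1$ times, so the agent executes at most $(e+m)(d/c+1)$ actions. Koenig and Simmons (1996) report a bound of the same order.

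- *Several Agents:* Suppose that $k$ agents start in non-goal states, share their values, and perform complete iterations of Figure 1 in any order. Put one pebble on every action, and put on every state $k$ pebbles minus one for each agent in it. Both slides remain possible, and both lemmas hold as before. At most $e+km$ pebbles ever move, so the agents together execute at most $(e+km)(d+1)$ actions.

## 6. Conclusion

We have proved the $O(ed)$ complexity of goal-directed exploration with Q- and Q̂-learning by counting. Each factor of the bound has a direct meaning: $O(e)$ is the number of pebbles that move, and $O(d)$ is the number of times that one pebble can be incremented. Apart from the standard fact that admissible values stay admissible, the proof needs only one comparison between a pebble and its place. Non-deterministic outcomes, real initial values, and actions that leave the state unchanged require no separate treatment.

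## Notes

1. The proofs use only (1) and the fact that goal distances are non-negative integers that vanish on $G$. They therefore also apply if $gd(s)$ is defined as the number of action executions needed to force a visit to the set $G$, which can be smaller in non-deterministic state spaces.

2. The contribution of the states cannot be omitted from Theorem 2. Take a directed path of $d$ actions from the start state to the goal state, with $q^0 = q^*$ on these actions. Add an action with initial value zero that leads from the start state to itself. The agent can execute this action $d+1$ times before it follows the path. Then $T = 2d+1$, and Theorem 2 holds with equality.
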